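# Stabilizing Gains of Switched Linear Control Systems Form Arbitrary $F_\sigma$ Sets: Limits on Learning the Expected Reward

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which sets of feedback gains can make a switched linear dynamical system (SLDS) with standard Gaussian noise ergodic. For every plant, the ergodic gains and the transient gains form disjoint $F_\sigma$ sets, that is, countable unions of closed sets. We prove that on a cube of output-feedback gains there is no other restriction. Every such pair is realized by a plant with two regions, a continuous closed loop and mode norms at most $1+\eta$, in a large dimension depending only on $\eta>0$ and the number of inputs. For example, one plant has an invariant distribution exactly when its gain is rational. As a consequence, there is a family with one unknown scalar, geometrically ergodic at almost every value, in which ergodicity has no consistent test and the expected reward has no finite upper confidence bound. We also show that ergodicity of a known rational model is $\Sigma^0_2$-complete.

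## 1 Introduction

Finite-sample analysis of policy evaluation and policy search for linear systems (e.g., [3, 4]) rests on a simple picture. A linear policy induces a stationary distribution exactly when the closed-loop spectral radius is below one. These policies form an open set, and the steady-state cost is smooth on it. Naeem and Pajic [1, 2] began a corresponding theory for SLDSs, with average-reward control as the goal. They proved geometric ergodicity and a finite-sample bound for time averages when every mode active outside some ball has norm less than one. Two basic questions remain. Which policies induce a stationary distribution? Can the reward of such a policy be learned with a guarantee?

The first question has a long history in time series. Exact or nearly exact answers are known for some models of low order [5, 6]. For continuous homogeneous dynamics, stability of the noise-free system is sufficient [7, 8], and this is again an open condition. Noise can change the stability of a nonlinear model [9], and Duffy, Mavroeidis and Wycherley [8] consider a tractable characterization unlikely. On the negative side, stability regions under arbitrary switching need not be semialgebraic [10]. Stability is undecidable for piecewise affine maps [11] and constrained random walks [12], and Baeumer and Kresin [13] recently proved that stationarity is undecidable for signed ReLU Hawkes processes. Undecidability does not settle our questions, however. An undecidable set of parameters can still be open, with a continuous reward on it. We identify the possible sets exactly and obtain obstructions that hold for learners with unlimited computing power.

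### 1.1 Preliminaries and Background

**Notation.** We write $x^i$ for the coordinates of a state, $\mathbf e_1$ for the first basis vector, and $a^+=\max(a,0)$, applied coordinatewise to vectors. The norm $|\cdot|$ and all distances are sup-norm, while $\|\cdot\|_2$ is the Euclidean or spectral norm. The indicator of a set $E$ is $\chi_E$. The shift matrix is $S(x^1,\dots,x^n)=(x^2,\dots,x^n,0)$.

A function is *PL* if it is built from rational affine functions by finitely many sums, rational multiples, maxima and minima. PL functions $f_i$ with values in $[0,1]$ can be *patched* along finitely many disjoint closed rational boxes $\mathcal D_i$. Indeed, for a large integer $\Lambda$, the function $\max_i(f_i-\Lambda\operatorname{dist}(\cdot,\mathcal D_i))^+$ is PL, has values in $[0,1]$, and equals $f_i$ on $\mathcal D_i$.

**Background.** As in [1], a plant is a system
$$x_{t+1}=\sum_{j=1}^M(A_jx_t+B_ju_t)\chi_{\mathcal M_j}(x_t)+w_t,\qquad w_t\ \text{i.i.d. }\mathcal N(0,I_n),\tag{1}$$
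where the polyhedra $\mathcal M_j$ partition $\mathbb R^n$ and $u_t\in\mathbb R^p$. A policy $u_t=\pi x_t$ gives closed-loop matrices $A_j+B_j\pi$ and a Markov kernel $P$. Put
$$q_t=P^t(0,[-1,1]^n).$$

The transition density is bounded below on bounded sets. So the chain is Lebesgue-irreducible and aperiodic, and bounded sets are small. The following classification is then standard [14, Chapters 8, 9, 13, 18].

- The chain is *ergodic*, meaning that it has an invariant distribution $\nu_\pi$, if and only if $\inf_tq_t>0$. The invariant distribution is unique.
- It is *transient* if and only if $\sum_tq_t<\infty$, and then $|x_t|\to\infty$ a.s. Otherwise it visits $[-1,1]^n$ infinitely often a.s., from every initial state.
- It is *null recurrent* if it is neither ergodic nor transient.

By *geometrically ergodic* we mean that $\nu_\pi$ has a finite second moment and $\|P^t(x,\cdot)-\nu_\pi\|_{tv}\le C(1+|x|^3)\gamma^t$ for some $C$ and some $\gamma<1$. The reward (a cost, in control terms) is $r(x,u)=\sqrt{x^TQ_1x+u^TQ_2u}$ with $Q_1\succ0$ and $Q_2\succeq0$. Its steady-state value is $\rho(\pi)=\int r(x,\pi x)\,\nu_\pi(dx)$. We set $\rho(\pi)=\infty$ if the chain is not ergodic.

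For fixed regions, the density of $(x_1,\dots,x_N)$ given $x_0$ is pointwise continuous in the closed-loop matrices. By Scheffé's lemma,
$$\text{the law of }(x_1,\dots,x_N)\text{ is continuous in these matrices in total variation.}\tag{2}$$

We make two contributions. First, we characterize the sets of ergodic and transient gains (Section 2). Second, we derive limits on learning the expected reward and on deciding whether it exists (Section 3). Section 4 gives two examples.

## 2 Gains for Which an SLDS Mixes to an Invariant Distribution

All our plants have the form
$$\mathcal M_1=\{x^1>0\},\quad\mathcal M_2=\{x^1\le0\},\quad A_1=\sigma S+b\,\mathbf e_1^T,\quad A_2=\sigma S,\quad B_1=B,\quad B_2=0.\tag{3}$$
Under the output feedback $u_t=\theta x_t^1$, the closed loop is continuous and has a single kink:
$$x_{t+1}=\sigma Sx_t+(b+B\theta)(x_t^1)^++w_t.\tag{4}$$

**Theorem 1.**

*(a) For every plant (1), the ergodic policies and the transient policies form disjoint $F_\sigma$ sets.*

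*(b) For every $p\ge1$ and rational $\eta>0$ there is a dimension $n$ with the following property. For any disjoint $F_\sigma$ sets $E,E'\subseteq[0,1]^p$ there is a plant (3) in $\mathbb R^n$ whose closed loop (4) is*

- *geometrically ergodic for $\theta\in E$,*
- *transient for $\theta\in E'$,*
- *null recurrent for all other $\theta\in[0,1]^p$.*

*Both closed-loop matrices have spectral norm at most $1+\eta$ for all $\theta\in[0,1]^p$. One real entry of the plant depends on $(E,E')$, and the others are fixed rationals.*

Before the proof, note that $1+\eta$ cannot be replaced by a number below one, since every gain would then be ergodic by [1, Theorem 1]. The main step is the next result, which ties ergodicity to the eventual behavior of an arbitrary PL iteration.

**Theorem 2.** *Let $G:[0,1]^d\to[0,1]^d$ be PL, let $1\le m<d$, and let $\eta>0$ be rational. For $\vartheta\in[0,1]^m$ put $z_\vartheta=(0,\dots,0,\vartheta)$, and let $g_j(\vartheta)$ be the first coordinate of $G^j(z_\vartheta)$. Set $\sigma=1+\eta/2$.*

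*There are $n$, $b\in\mathbb Q^n$ and $B\in\mathbb Q^{n\times m}$, with one nonzero entry in each column of $B$, such that for every $\vartheta\in[0,1]^m$ we have $\|b+B\vartheta\|_2\le\eta/2$, and system (4) with gain $\vartheta$ is*

*(a) geometrically ergodic if $g_j(\vartheta)=0$ for all large $j$;*

*(b) transient if $g_j(\vartheta)=1$ for all large $j$.*

We call $g_j$ the *lamp*. The proof is in the Appendix, and its idea is as follows. A large state keeps doubling while it computes $g_j,g_{j+1},\dots$ in successive rounds, each from scratch. It collapses when it finds the lamp off. The danger is a state whose round never ends. We therefore add a *probe*, a variable that amplifies noise much faster than the state grows, is cleared after each round, and causes a collapse if it catches up with the state. At size $H$ this limits a round to $O(\log H)$ steps. A legitimate computation is unaffected, since round $j$ takes about $j$ steps at size about $2^{j^2/2}$.

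*Proof of Theorem 1.* (a) By (2), each $q_t$ is continuous in $\pi$. The two sets are $\bigcup_k\bigcap_t\{q_t\ge1/k\}$ and $\bigcup_k\bigcap_N\{\sum_{t\le N}q_t\le k\}$.

(b) We build one map $G$ that executes a program stored in a real number, and then choose the program.

*Step 1: the map.* The coordinates of $[0,1]^{p+5}$ are the lamp, three work registers, $p$ registers holding $\theta$, and a number $\omega$. An *instruction* picks registers $\mathsf a,\mathsf b$ other than $\omega$, possibly equal, and overwrites $\mathsf a$ by one of
$$0,\quad\mathsf b,\quad\mathsf b/2,\quad1-\mathsf b,\quad\min(2\mathsf b,1),\quad|\mathsf a-\mathsf b|,\quad\max(\mathsf a,\mathsf b),\quad\min(\mathsf a,\mathsf b).$$
Number the instructions $0,\dots,I-1$, with $0$ an instruction that does nothing. Following the usual Cantor encoding [16], represent a program $\iota_1\iota_2\cdots$ by
$$\omega=\sum_{k\ge1}2\iota_k(2I)^{-k}.\tag{5}$$
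Its first instruction is $\iota$ exactly when $2I\omega\in[2\iota,2\iota+1]$. On this box let $G$ execute $\iota$ and replace $\omega$ by $2I\omega-2\iota$. Patching gives a PL map $G$.

Apply Theorem 2 with $\vartheta=(\theta,\omega)$. Fixing $\omega$ and absorbing its term into $b$ gives a plant (3) with the required norms and entries. It remains to choose $\omega$.

*Step 2: separating compact sets.* Let $K_0,K_1\subseteq[0,1]^p$ be disjoint and compact. We claim that some finite word of instructions sets the lamp to $0$ for $\theta\in K_0$ and to $1$ for $\theta\in K_1$. The word preserves $\theta$, works for any initial contents of the work registers, and changes the lamp only at its last instruction.

For large $k$ there is a finite set of dyadic points whose distance function $h$ is at most $2^{-k-1}$ on $K_1$ and at least $2^{-k}$ on $K_0$. (Take $h=1$ if $K_1$ is empty.) The instructions $0$, $\mathsf b/2$ and $1-\mathsf b$ generate all dyadic constants in $[0,1]$. So $h(\theta)$ can be computed with one register for coordinate differences, one for a running maximum and one for a running minimum. Finally compute $\min\{1,\,2(1-\min(2^kh,1))\}$ and copy it to the lamp.

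*Step 3: a sequence of pairs.* Write $E=\bigcup_lF_l$ and $E'=\bigcup_lF'_l$ as increasing unions of compact sets. Let $d_l=\min(1,\operatorname{dist}(\cdot,F_l\cup F_l'))$, with $d_l=1$ if the union is empty. Enumerate all pairs $(l,k)$ with $l\ge1$, $k\ge0$ by an index $i$, and put
$$J_i=\{2^{-k-1}\le d_l\le2^{-k}\}\ \subseteq\ O_i=\{2^{-k-2}<d_l<2^{1-k}\}.$$
A point of $E\cup E'$ lies in finitely many $O_i$, because $d_l$ vanishes there for large $l$. Every other point lies in infinitely many $J_i$. For $i=1,2,\dots$ list the two pairs
$$(F_i\setminus O_i,\ F_i'\cup J_i),\qquad(F_i\cup J_i,\ F'_i\setminus O_i).$$
This gives a sequence $(K_0^s,K_1^s)_{s\ge1}$ of pairs of disjoint compact sets. Points of $E$ are eventually in $K_0^s$, and points of $E'$ are eventually in $K_1^s$. All other points are in each of $K_0^s$ and $K_1^s$ infinitely often.

*Step 4: the program.* Let $\mathsf w_s$ be the word from Step 2 for the $s$-th pair. The program is $\mathsf w_10^{N_1}\mathsf w_20^{N_2}\cdots$, with the $N_s$ chosen inductively.

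Let $\omega_s$ encode the program up to and including $\mathsf w_s$, followed by zeros forever. By Theorem 2, the parameter $(\theta,\omega_s)$ is ergodic for $\theta\in K_0^s$ and transient for $\theta\in K_1^s$. Hence, for $\omega=\omega_s$,
$$\sum_tq_t(\theta,\omega)>s\ \text{ on }K_0^s,\qquad\inf_tq_t(\theta,\omega)<1/s\ \text{ on }K_1^s.\tag{6}$$
By (2), both inequalities define open sets of pairs $(\theta,\omega)$. By compactness, (6) holds for all $\omega$ near $\omega_s$. Choose $N_s$ so large that it holds for every continuation of the program.

Consider the resulting $\omega$. The lamp is eventually $0$ on $E$ and eventually $1$ on $E'$, so Theorem 2 gives the first two conclusions. For any other $\theta$, (6) gives $\sum_tq_t=\infty$ and $\inf_tq_t=0$, which is null recurrence. ∎

## 3 Limits on Learning the Expected Reward w.r.t. $\nu_\pi$

Let $p=1$. A learner knows system (4) except for the scalar $\theta\in[0,1]$, which may be viewed as an unknown actuator gain. It observes a trajectory from $x_0=0$, may randomize, and has no computational limits. We write $\rho(\theta)$ for the steady-state reward.

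At each ergodic $\theta$, time averages converge to $\rho(\theta)$. We ask whether a guarantee can be given without knowing $\theta$. A *sequential estimator* chooses from the data when to stop, and then returns a real number $\hat\rho$.

**Theorem 3.** *In (a) and (b), take a plant from Theorem 1(b) for which $E$ has Lebesgue measure one and dense complement.*

*(a) No sequence of tests of ergodicity, the $N$-th using $x_1,\dots,x_N$, has error probability tending to zero at every $\theta$ in some nondegenerate interval.*

*(b) Suppose a sequential estimator stops a.s. for almost every $\theta$. Then for all $\epsilon,\delta>0$ there is a dense open set of $\theta\in[0,1]$ on which*
$$\mathbb P_\theta\big(\text{it stops and }\hat\rho<\rho(\theta)-\epsilon\big)>1-\delta.$$
*Almost every point of this open set is geometrically ergodic.*

*(c) For every sequence $\epsilon_N\to0$ there is a plant from Theorem 1(b) for which, for all large $N$, every test of ergodicity using $x_1,\dots,x_N$ satisfies $\int_0^1\mathbb P_\theta(\mathrm{error})\,d\theta\ge\epsilon_N$.*

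Part (b) rules out $(\epsilon,\delta)$ guarantees even if we promise geometric ergodicity, localize $\theta$ to a short interval, and discard a null set. Given Theorem 1, the arguments follow classical ones from nonparametric statistics [18, 19, 20]. Here they apply to a Gaussian model with one unknown coefficient.

*Proof.* (a) The probability $\psi_N(\theta)$ of answering "ergodic" is continuous by (2). If the errors tend to zero on a closed interval, that interval is covered by its closed subsets
$$\bigcap_{N\ge k}\{\psi_N\ge2/3\},\qquad\bigcap_{N\ge k}\{\psi_N\le1/3\},\qquad k\ge1.$$
By Baire's theorem one of them has interior. But each lies in $E$ or in its complement, and both of these have empty interior.

(b) Each set $\{\rho\le h\}$ is closed. Indeed, if $\theta_k\to\theta$ and $\rho(\theta_k)\le h$, the invariant distributions are tight. A weak limit is invariant at $\theta$, because (4) is jointly continuous in the state and $\theta$. Its reward is at most $h$ by Fatou's lemma. Since $\rho=\infty$ off $E$, every set $\{\rho>h\}$ is therefore open and dense.

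In any open interval pick $\theta_0$ at which the estimator stops a.s. Choose $N$ and $h$ so that, with probability greater than $1-\delta$, it stops by time $N$ with $\hat\rho\le h$. By (2) this remains true near $\theta_0$. Intersect that neighborhood with $\{\rho>h+\epsilon\}$.

(c) Choose increasing $N_k$ with $\epsilon_N\le2^{-k}/4$ for $N>N_{k-1}$. In the family from Step 1 above, the continuity in (2) is uniform on the square of pairs $(\theta,\omega)$. Cut $(2^{-k},2^{1-k})$ into an even number of equal open cells. Make them so short that, for every $\omega$, moving $\theta$ by one cell changes the probability of any event of the first $N_k$ steps by at most $1/2$.

Assign the cells alternately to $E$ and $E'$, and apply Theorem 1(b). For $N\le N_k$, the error probabilities at corresponding points of adjacent cells sum to at least $1/2$. The integrated error is thus at least $2^{-k}/4$. ∎

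### 3.1 Discussion: Deciding Ergodicity When the Model Is Known

One might hope to avoid these limits by certifying ergodicity from an exact model. Recall that $\Sigma_2^0$ is the class of properties of the form "there is $k$ such that for all $t$ a decidable condition holds".

**Theorem 4.** *For plants (1) and policies given by rational data, ergodicity is $\Sigma_2^0$-complete. It is already $\Sigma_2^0$-hard for one fixed rational plant (3) with $p=1$, the input being a rational gain $\theta\in[0,1]$.*

So ergodicity cannot be decided even with an oracle for the halting problem, and no class of finite, algorithmically checkable certificates covers all ergodic systems. In contrast, asymptotic stability of (4) without noise always has such a certificate: some iterate maps $[-1,1]^n$ into $[-\frac12,\frac12]^n$. The analogous completeness result for finite expected running time of general probabilistic programs is in [21].

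*Proof.* Each $q_t$ is a finite sum of Gaussian measures of rational polyhedra, so it is computable to any precision. The condition $q_t<1/k$ is thus semidecidable, and $\inf_tq_t>0$ is $\Sigma_2^0$.

For hardness, fix a nonhalting universal Turing machine whose programs can switch a lamp bit in its finite control. Represent a configuration by the lamp, a rational code of the control state, and the two half-tapes encoded as in (5). Code the start state and the blank symbol by $0$. One step is affine on each of finitely many disjoint boxes [16], so patching gives a PL map $G$ on $[0,1]^4$. Theorem 2 with $m=1$ gives the plant. Program $e$, written on the right half-tape, corresponds to a rational gain $\theta_e$ computable from $e$.

Finiteness of the $i$-th computably enumerable set $\mathcal W_i$ is $\Sigma_2^0$-complete [22]. By the recursion theorem [22], we can compute from $i$ a program $e$ that knows its own index and does the following for $k=1,2,\dots$

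1. Wait, with the lamp off, until $k$ elements of $\mathcal W_i$ have appeared.
2. Switch the lamp on and search, by dovetailing, for $t$ with $q_t(\theta_e)<1/k$.
3. Switch the lamp off.

Every search ends. Otherwise the lamp would stay on, the chain would be transient, and $q_t(\theta_e)$ would tend to zero, so the search would succeed after all. If $\mathcal W_i$ is finite, the lamp is eventually off and $\theta_e$ is ergodic. If it is infinite, then $\inf_tq_t(\theta_e)=0$. ∎

## 4 Case Studies

**Countably many stabilizing gains.** Take $E=\mathbb Q\cap[0,1]$ and $E'=\emptyset$. The closed loop mixes geometrically at every rational gain and has no invariant distribution at any irrational one. Alternatively, take $E=\{\theta^*\}$ and $E'=[0,1]^p\setminus\{\theta^*\}$. Then $\theta^*$ gives geometric mixing, while every other gain in the cube sends the state to infinity. Geometric ergodicity thus provides no stability margin.

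**Almost every gain stabilizes.** Take $E'=\mathbb Q\cap[0,1]$ and
$$E=\bigcup_{m\ge1}\big\{\theta\in[0,1]:|\theta-k/l|\ge l^{-m}\text{ for all integers }k\text{ and }l\ge2\big\}.$$
The closed loop is geometrically ergodic at Diophantine gains, transient at rational gains, and null recurrent at Liouville gains. The set $E$ has measure one and dense complement, so Theorem 3(a,b) applies. Its proof also shows that $\rho$ is finite almost everywhere but essentially unbounded on every interval. In particular, the policy gradient exists nowhere.

## 5 Conclusion

On a cube of output-feedback gains, the possible pairs of ergodic and transient sets of an SLDS are exactly the pairs of disjoint $F_\sigma$ sets. Two regions and mode norms arbitrarily close to one already produce all of them. Guarantees for learning the expected reward therefore need more than a promise of geometric ergodicity, such as the quantitative norm condition of [1]. Our plants are specially constructed and have very large dimension. We do not address low-dimensional or generic plants, or the norm bound exactly one.

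## Appendix

We reduce (4) to a scalar recursion, show that this recursion can be made to follow a network, and then design the network.

### Reduction to a scalar recursion

Fix the gain, and put $\bar b=b+B\vartheta$ and $a_\ell=\sigma^{\ell-1}\bar b_\ell$. Consider the censored autoregression
$$y_t=\Big(\sum_{\ell=1}^na_\ell y_{t-\ell}+e_t\Big)^+,\qquad e_t\ \text{i.i.d. }\mathcal N(0,1),\tag{7}$$
with Markov state $Y_t=(y_t,\dots,y_{t-n+1})\in\mathbb R_+^n$.

**Claim 1.** *If $Y$ is geometrically ergodic, so is (4). If, for some initial law, $Y$ avoids $0$ forever with positive probability, then (4) is transient.*

*Proof.* Put $y_t=(x_t^1)^+$. Unrolling (4) gives, for $t\ge n$,
$$x_t^i=\sum_{\ell=i}^n\sigma^{\ell-i}\big(\bar b_\ell\,y_{t-1-\ell+i}+w^\ell_{t-1-\ell+i}\big).\tag{8}$$
Give $w_s^\ell$ the label $s+\ell$. Then $y_t$ depends only on $x_0$ and on noise with labels at most $t$, while the noise in (8) has label $t-1+i$. Taking $i=1$ gives (7) with i.i.d. centered Gaussian innovations. By homogeneity their variance is immaterial.

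Moreover, $x_t$ is a fixed linear image of $Y_{t-1}$ plus an independent Gaussian vector of fixed law. This transfers geometric convergence and second moments from $Y$ to $x$.

Any initial law of $Y$ is realized by defining $x_0$ through (8) with fresh noise at negative times. From $[-1,1]^n$, the probability that the next $n$ values of $x^1$ are negative is bounded below. So if (4) is not transient, $Y$ hits $0$ a.s. ∎

### Making the recursion follow a network

Let $W\in\mathbb R^{N\times N}$ satisfy $W_{ij}W_{ji}=0$ for all $i,j$, and let $\beta\ge1$ be an integer with $\sum_{i,j}|W_{ij}|\le\beta$. The associated noisy network is
$$v(k)=\big(Wv(k-1)+e(k)\big)^+.\tag{9}$$
Networks can be emulated by one delayed unit with time-varying gains [17]. We need constant gains and control over all initial states, which we obtain through inhibition. Put
$$s_i=10^i,\qquad K=(2\beta)^{11},\qquad n=20L,$$
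where $L\ge10^{N+1}$ is an integer. Let $\Delta=\{s_i-s_j\bmod L:1\le i,j\le N\}$, and define
$$a_\ell=\begin{cases}W_{ij},&\ell=L+s_i-s_j,\ i\ne j,\\-K,&L\le\ell\le n\text{ and }\ell\bmod L\notin\Delta,\\0,&\text{otherwise.}\end{cases}\tag{10}$$
Positive coefficients have lags in $(0.9L,1.1L)$, and all coefficients with smaller lags vanish.

A *frame* is a set of residues $\{\phi+s_i\}_i$ (positive) or $\{\phi-s_i\}_i$ (negative) modulo $L$. Suppose $|e_t|\le\zeta_t$ with $\zeta_t$ nondecreasing. Call a time $u$ *loud* if $\max_{u-2L<t\le u}y_t>K\zeta_u$, and *quiet* otherwise.

**Claim 2.**

*(a) Suppose (7) holds for $1\le t\le t'$ and all $u\in[n,t']$ are loud. Then one frame contains every $t\in[n,t']$ with $y_t>0$. At times in $[2n,t']$, the values $v_i(k)=y_{\phi+kL\pm s_i}$ satisfy (9) with $e_i(k)=e_{\phi+kL\pm s_i}$. The matrix is $W$ for a positive frame and $W^T$ for a negative one.*

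*(b) Let $v(0)\ge0$ and let $v$ solve (9) with $e_i(k)=e_{kL+s_i}$. Put $y_{kL+s_i}=v_i(k)$, and $y_t=0$ at all other times. If all $u\ge n$ are loud, then (7) holds for $t\ge n$.*

*Proof.* Call two residues, or times, *compatible* if their difference is in $\Delta$. A relation $\sum m_is_i\equiv0\pmod L$ with integers satisfying $\sum|m_i|\le6$ forces all $m_i=0$. We first deduce:

(∗) Three distinct, pairwise compatible residues lie in a frame. Any frame containing them is exactly the set of residues compatible with all three.

Write two of them as $\phi+s_i$ and $\phi+s_j$. Another residue compatible with the first has the form $\phi+s_i+s_k-s_l$ with $k\ne l$. Compatibility with the second requires $l=i$ or $k=j$. So the residue is $\phi+s_k$ or $(\phi+s_i+s_j)-s_l$, and in either case the three share a frame.

Next suppose the three are $\phi+s_i,\phi+s_j,\phi+s_k$. A residue outside this frame that is compatible with the first two is $\phi+s_i+s_j-s_l$ with $l\notin\{i,j\}$. It is incompatible with the third, since $s_i+s_j-s_l-s_k\notin\Delta$. Negative frames are symmetric. This proves (∗).

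Fix a loud $u\ge n$ and write $\zeta=\zeta_u$. A *parent* of $t$ is a time $t-\ell$ maximizing $y_{t-\ell}$ among lags with $a_\ell>0$. If (7) holds at $t\le u$ and $y_t>2\zeta$, its parent has value at least $y_t/(2\beta)$.

Let $h>K\zeta$ be the maximum of $y$ on $(u-8L,u]$, attained at $t_0$. Its successive parents $t_1,\dots,t_{10}$ exceed $u-19L$ and satisfy
$$y_{t_k}\ge(2\beta)^{-k}h>2\zeta,\qquad Ky_{t_k}\ge2\beta h.$$
A time, its parent and its grandparent have distinct residues, because $W_{ij}W_{ji}=0$. A time is compatible with its parent. Also $t_8$ and $t_{10}$ are compatible, since otherwise
$$y_{t_8}\le(\beta y_{t_9}+\zeta-Ky_{t_{10}})^+\le\big((2\beta^2+1-K)y_{t_{10}}\big)^+=0.$$
So $t_8,t_9,t_{10}$ determine a frame $\mathcal F_u$. Every $t\in(u-6L,u]$ follows each of these three times by a lag in $[L,n]$. If $t$ is outside $\mathcal F_u$, then by (∗) one of these lags has coefficient $-K$. Hence
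$$\sum_\ell a_\ell y_{t-\ell}+e_t\le\beta h+\zeta-2\beta h<0.\tag{11}$$

(a) By (11), $y$ vanishes on $(u-6L,u]$ outside $\mathcal F_u$. Both $\mathcal F_u$ and $\mathcal F_{u+1}$ contain a maximizer of $y$ on $(u-2L,u]$, its parent and its grandparent. By (∗) the two frames coincide.

Now let $t=\phi+kL+s_i\in[2n,t']$ lie in this common frame, assumed positive. Lags outside $\Delta$ modulo $L$ lead out of the frame, where $y=0$. A lag $L+s_l-s_j$ with $l\ne j$ leads into the frame only if $l=i$, and then it contributes $W_{ij}v_j(k-1)$. This is (9). In a negative frame the two indices exchange roles.

(b) The last computation shows that (7) holds at all frame times $t>L$. All the parents used above are such times, so the argument applies and $\mathcal F_u$ is the given frame. At any other time $t\ge n$, (11) with $u=t$ shows that $y_t=0$ satisfies (7). ∎

### The network

Let $\lambda\ge2$ be a Lipschitz constant of $G$. The normalized state is $\xi=(\mu,\tau,z,c)\in[0,1]^{d+3}$. Here $\mu$ sets the length of a round, $\tau$ is a timer, $z$ is the argument of $G$, and $c$ is the probe. Define the boxes
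$$\begin{aligned}\mathcal R&=\{\tau\le0.35,\ c\le0.5\},&\mathcal E&=\{\tau\ge0.4,\ z^1\ge0.5,\ c\le0.5\},\\\mathcal R'&=\{\tau\le0.3,\ c\le0.25\},&\mathcal E'&=\{\tau\ge0.45,\ z^1\ge0.75,\ c\le0.25\}.\end{aligned}$$
The function $\alpha=\min(1,20\operatorname{dist}(\xi,\mathcal R'\cup\mathcal E'))$ vanishes on $\mathcal R'\cup\mathcal E'$ and equals $1$ off $\mathcal R\cup\mathcal E$. By patching, there is a map $f$ into $[0,1]^{d+3}$, PL jointly in $(\xi,\vartheta)$, whose last coordinate is at least $\alpha$ everywhere and which satisfies
$$f(\xi)=\begin{cases}(\mu,\ 2\tau,\ G(z),\ \max(c,\alpha))&\text{on }\mathcal R\quad\text{(a run step)},\\(\mu/2,\ \mu/2,\ z_\vartheta,\ \alpha)&\text{on }\mathcal E\quad\text{(a restart)}.\end{cases}$$

For $X=(R,\bar X)\in\mathbb R_+^{1+(d+3)}$ with $R>0$, let $\xi=\min(\bar X/R,1)$ coordinatewise, and put
$$\Phi(X)=2R\cdot\big(\min(1,2-2c),\ f(\xi)\big).$$
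Put $\Phi=0$ if $R=0$. We write $C$ for the last coordinate of $X$, the unnormalized probe.

To evaluate $R$ times a PL expression in $(\xi,\vartheta)$, replace $\xi_i$ by $\min(\bar X_i,R)$, replace $\vartheta_i$ by $\vartheta_iR$, and multiply every additive constant by $R$. The identities $\max(x,y)=x+(y-x)^+$ and $x=x^+-(-x)^+$ then show that $\Phi$ is computed by some number $D_0$ of layers of units. Each unit is the positive part of a linear form in the previous layer. The first layer copies $X$ and forms the products $\vartheta_iR$. Thus each $\vartheta_i$ occurs as exactly one weight, and all other weights are rational.

Append $D_1\ge2$ layers, each of which copies $X$ and multiplies $C$ by $10$. Identify the last with the input layer. This gives a ring of $D=D_0+D_1\ge3$ layers. Without noise, one *cycle* around it computes $\tilde\Phi$, which is $\Phi$ with its last coordinate multiplied by $10^{D_1}$.

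Let the integer $\beta_0$ bound the sum of the absolute weights so far, for all $\vartheta$. Add to each layer one *guard* unit. It receives weight $-\beta_0^2$ from each ordinary unit of the previous layer and sends weight $1$ to each ordinary unit of the next. Let $W$ be the resulting matrix, with $W_{ij}$ the weight from $j$ to $i$. Since $D\ge3$, we have $W_{ij}W_{ji}=0$.

Under (9), the ring carries $D$ noninteracting *threads*, each advancing one layer per step. For a given thread, let $X_0,X_1,\dots$ be its ordinary units at successive visits to the input layer, with corresponding $R_k$, $C_k$ and $\xi_k$. We ignore the first network step unless the guards start at zero.

**Claim 3.** *In (a) and (c), suppose the noise variables involved are bounded by $\zeta$.*

*(a) We have $X_{k+1}=\tilde\Phi(X_k)+O(\zeta)$, and all units during this cycle are $O(|X_k|+\zeta)$. In particular, $R_{k+1}\le2R_k+O(\zeta)$ and $|X_{k+1}|=O(R_k+\zeta)$.*

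*(b) One can choose $D_1$, independently of $\vartheta$, so that the following holds. There are i.i.d. variables $Z_k>0$, depending only on the noise, with $\mathbb EZ_k^{-1}\le\lambda^{-160}$ and*
$$1+C_{k+1}\ge Z_k(1+C_k)\qquad\text{whenever }R_k>0\text{ and }\xi_k\in\mathcal R.$$

*(c) If $W$ is replaced by $W^T$, all units are $O(\zeta)$ from the third step on.*

*Proof.* (a) A guard has no positive incoming weight, so it lies between $0$ and the absolute value of its own noise. It therefore acts as extra nonnegative noise. The assertion follows because each layer is Lipschitz.

(b) On $\mathcal R$, the last coordinate of $\Phi(X_k)$ is at least $C_k$. So after $D_0$ layers the probe is at least $(C_k-\Xi_k)^+$. Here $\Xi_k$ is a constant times the largest absolute noise in those layers and in the guard of the input layer. Its mean is finite and does not depend on $D_1$. We have
$$1+(C-\Xi_k)^+\ge\frac{1+C}{1+\Xi_k},\qquad1+(10C+e)^+\ge Z(e)(1+C),$$
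where $Z(e)=\min(10,1+e)$ for $e\ge0$ and $Z(e)=(1+|e|/10)^{-1}$ for $e<0$. For standard normal $e$,
$$\mathbb EZ(e)^{-1}\le1+\frac1{10\sqrt{2\pi}}-\frac12\mathbb P(e\ge1)<0.97.$$
Guards only increase the probe in the last $D_1$ layers. So we may take $Z_k$ to be $(1+\Xi_k)^{-1}$ times the product of $Z(e)$ over the $D_1$ probe noises. All these factors, within and across cycles, use disjoint noise variables. Hence $\mathbb EZ_k^{-1}\le(1+\mathbb E\Xi_k)\,0.97^{D_1}$, which is small enough for large $D_1$.

(c) Signals now travel backward around the ring. Let $h$ be the sum of the ordinary units of some layer. One step later, the ordinary units it feeds are at most $\beta_0h+\zeta$, and the guard it feeds is at least $h-\zeta$. After another step, the ordinary units are at most
$$\beta_0(\beta_0h+\zeta)-\beta_0^2(h-\zeta)+\zeta=O(\zeta).$$
The guards are $O(\zeta)$ one step after that. ∎

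### Proof of Theorem 2

Fix $D_1$ as in Claim 3 and a bound $\beta$ valid for all $\vartheta$. Define $a$ by (10) and put $\bar b_\ell=\sigma^{1-\ell}a_\ell$. Then $\bar b=b+B\vartheta$ with $b$ and $B$ of the stated form. Since $K$ does not depend on $L$,
$$\|\bar b\|_2\le K\sqrt{20L}\;\sigma^{1-0.9L}\le\eta/2$$
for large $L$. By Claim 1 it suffices to study (7). Let $j_0\ge1$ be an index from which the lamp is constant. Implied constants below may depend on the system and on $j_0$, but not on the large parameter $H$.

**(a) The lamp is eventually $0$.** Let $H=|Y_0|$, and set
$$T=\Big\lfloor\frac{\log H}{40\log\lambda}\Big\rfloor,\qquad\zeta=H^{0.1},\qquad t^*=4TDL.$$
Then $2^{4T}\le\lambda^{4T}\le H^{0.1}$.

Let $\Omega_1$ be the event that $|e_t|\le\zeta$ for $1\le t\le t^*+n$. Let $\Omega_2$ be the event that $\prod Z_k\ge H^2$ for every positive frame, every thread, and every $T$ consecutive cycles in $[1,t^*]$. There are $O(T)$ such products. Gaussian tails and Markov's inequality give, for large $H$,
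$$\mathbb P(\Omega_1^c)\le e^{-H^{0.1}},\qquad\mathbb P(\Omega_2^c)\le O(T)H^2\lambda^{-160T}\le H^{-1}.$$

Define a stopping time $\varsigma$ as follows. If $[n,t^*]$ contains a quiet time, let $\varsigma$ be the first such time plus $n$. Otherwise let $\varsigma=t^*$. We show that
$$\max_{t\le\varsigma}|Y_t|=O(H^{1.1})\ \text{ on }\Omega_1,\qquad|Y_\varsigma|=O(H^{0.6})\ \text{ on }\Omega_1\cap\Omega_2.\tag{12}$$

On $\Omega_1$, the first $O(1)$ values of $y$ are $O(H)$. Claim 2(a) applies before the first quiet time, or up to $t^*$ if there is none. Each thread makes at most $4T$ cycles, so Claim 3(a,c) bounds these values by $O(2^{4T}H)$. The value at a quiet time and the next $n$ values are $O(\zeta)$, since positive coefficients have lags below $2L$. This proves the first bound. It also proves the second if there is a quiet time, and Claim 3(c) proves the second if the frame is negative.

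In the remaining case, fix a thread and number its cycles from just after time $2n$. It completes $4T-O(1)$ cycles by time $t^*$. It suffices to show that
$$R_k\le H^{1/2}\quad\text{for some }k\le3T,\tag{13}$$
because Claim 3(a) then keeps the thread at $O(2^{4T}H^{1/2})=O(H^{0.6})$ from cycle $3T+1$ on.

Suppose (13) fails, and let $k\le3T-2$. If $\xi_k\notin\mathcal R\cup\mathcal E$, then $\alpha=1$ and $C_{k+1}\ge20R_k-O(\zeta)\ge R_{k+1}$. Thus $c_{k+1}=1$ and $R_{k+2}=O(\zeta)$, a contradiction. So every such $k$ is a run step or a restart. Consequently $R_{k+1}=2R_k+O(\zeta)$, and $(\mu,\tau,z)$ follows $f$ with error $O(H^{-0.4})$ per cycle.

On $\Omega_2$, any $T$ consecutive run steps would give $1+C\ge H^2$, contradicting the first bound in (12). So every $T$ consecutive indices in $[0,3T-2]$ contain a restart. Let $k<k'$ be consecutive restarts in this range, and put $j=k'-k-1<T$. The errors accumulated between them are $O(T\lambda^TH^{-0.4})=o(1)$, so
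$$\mu_{k'}=\mu_k/2+o(1),\qquad\tau_{k'}=2^{j-1}\mu_k+o(1),\qquad z^1_{k'}=g_j(\vartheta)+o(1).$$
Since $z^1_{k'}\ge0.5$, we have $j<j_0$. Since $\tau_{k'}\ge0.4$, it follows that $\mu_k\ge2^{-j_0}$.

Restarts are therefore at most $j_0$ apart, so there are at least $T/j_0$ of them. All but the last have $\mu\ge2^{-j_0}$. But $\mu$ is halved each time, and at restart number $j_0+2$ it is at most $2^{-j_0-1}+o(1)$. For large $H$ this is a contradiction, which proves (13) and (12).

We now turn (12) into a drift condition. Since $t^*=O(\log H)$, there is a fixed $\kappa>1$ with $\kappa^{t^*+n}\le H^{0.1}$ for large $H$. We always have
$$\max_{t\le t^*+n}|Y_t|\le H^{O(1)}\big(1+\max_{t\le t^*+n}|e_t|\big).$$
By Cauchy–Schwarz, $\Omega_1^c$ contributes $o(1)$ to the next expectation. Thus, for $H$ above some $H_0$,
$$\mathbb E\Big[\kappa^\varsigma|Y_\varsigma|^3+\sum_{t<\varsigma}\kappa^t|Y_t|^2\Big]\le H^{0.1}\,O\big(H^{1.8}+H^{2.3}+H^{2.2}\log H\big)\le H^3.$$

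Let $\mathsf t=\min\{t\ge0:|Y_t|\le H_0\}$. Iterate the last inequality with the strong Markov property, until the state at one of the stopping times has norm at most $H_0$. This gives
$$V(y):=\mathbb E_y\sum_{t<\mathsf t}\kappa^t|Y_t|^2\le|y|^3.$$
Write $P_Y$ for the kernel of $Y$. For $|y|>H_0$ we have $V(y)=|y|^2+\kappa P_YV(y)$, and $P_YV$ is bounded on $\{|y|\le H_0\}$. Therefore
$$P_YV\le\kappa^{-1}V+O(1),\qquad|y|^2-H_0^2\le V(y)\le|y|^3.$$
Sublevel sets of $V$ are bounded, and $P_Y^n(y,\{0\})$ is bounded below on bounded sets. These are the drift and minorization conditions of Harris' theorem [15] for $P_Y^n$. It yields a unique invariant distribution, under which $V$ is integrable, and geometric convergence in total variation with prefactor $O(1+V)$. Hence $Y$ is geometrically ergodic.

**(b) The lamp is eventually $1$.** Run (9) with $e_i(k)=e_{kL+s_i}$. Start with all units zero except the input
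$$X_0=H\,(1,\ 2^{-j_0-1},\ 2^{-j_0-1},\ z_\vartheta,\ 0),$$
and follow this thread. Work on the event that $|e_t|\le t$ for all $t\ge1$, which has positive probability. The noise in cycle $k$ is then $O(k+1)$.

Without noise, the normalized orbit consists of rounds $j=j_0,j_0+1,\dots$ Round $j$ starts at $(2^{-j-1},2^{-j-1},z_\vartheta,0)$. It makes $j$ run steps with $\tau\le1/4$, and then a restart with $\tau=1/2$ and $z^1=g_j(\vartheta)=1$. Cycle $k$ lies in a round $j(k)\le j_0+\sqrt{2k}$. Any point of the cube within $0.05$ of a point of this orbit lies in the same box $\mathcal R'$ or $\mathcal E'$.

As long as the noisy orbit stays that close, we have $R_{k+1}=2R_k+O(k+1)$. Hence $R_k\ge2^{k-1}H$ for large $H$, and cycle $k$ adds a normalized error $\delta_k=O((k+1)2^{-k}/H)$. Put $A=\max(\lambda,10^{D_1})$. Errors propagate as follows.

- Errors in $\tau$, $z$ and $c$ grow by a factor of at most $A$ per run step, and they are erased at the next restart.
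- An error in $\mu$ made in round $j$ is halved at least $i-j-1$ times before round $i>j$. Its effect on $\tau$ in that round is at most $2^i2^{-(i-j-1)}=2^{j+1}$ times its size.

The deviation from the noise-free orbit is thus at most
$$2\sum_{k\ge0}A^{j(k)+1}\delta_k=O(1/H).$$
For large $H$ this is below $0.05$. By induction, $R_k\ge2^{k-1}H$ for all $k$.

Each layer of the thread in cycle $k$ contains a unit of size at least a constant times $2^kH$, since otherwise $R_{k+1}$ could not be this large. Every window of $2L$ times contains a whole network step. So for large $H$, all $u\ge n$ are loud with $\zeta_u=u$, and Claim 2(b) applies.

The window $Y_n$ of the sequence defined there depends only on $e_1,\dots,e_n$. Started from this window, the chain (7) agrees with that sequence on our event, so with positive probability it never hits $0$. By Claim 1, system (4) is transient. ∎
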